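# Reducing random multiobjective location problems by the move-to-front method: a proof of the Bentley–Clarkson–Levine conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiobjective location problem with a polyhedral norm can be reduced to the facilities that are minimal with respect to one of finitely many cones. We analyze the move-to-front list method for finding such minimal points. Bentley, Clarkson and Levine conjectured in 1990 that it needs $p+o(p)$ comparisons on average for $p$ independent, identically distributed points in $\mathbb R^d$ with independent coordinates. Golin proved this for $d=2$. We prove the conjecture for every fixed $d$, with an error term $O(p^{1-\beta})$ for some $\beta>0$. For continuous independent coordinates in the plane we lower the exponent of the error from $6/7$ to $3/4$, up to logarithmic factors. A bound $p+O(p^{1-\beta})$ also holds for nondegenerate normal distributions and every closed convex pointed cone with interior points. For polyhedral cones we characterize the distributions for which the first comparison succeeds with probability tending to one. As an application, Manhattan location problems whose facilities have independent continuous coordinates can be reduced on-line with $2dp+o(p)$ expected coordinate comparisons. The constant $2d$ is optimal among on-line comparison algorithms.

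## 1. Introduction

In a multiobjective location problem, facilities $A=\{a^1,\dots,a^p\}\subseteq\mathbb R^d$ are given, and the distances from a new facility to all of them are minimized simultaneously:

$$\big(\|x-a^1\|,\dots,\|x-a^p\|\big)\longrightarrow \operatorname*{v-min}_{x\in\mathbb R^d}.\qquad(\mathcal P_A)$$

For the Manhattan plane, the efficient solutions were described by Wendell, Hurter and Lowe [11] and by Chalmet, Francis and Kolen [5]. Alzorba, Günther, Popovici and Tammer [1] showed that a facility can be omitted exactly when it is not minimal with respect to any of the four quadrants. Their algorithm first computes these minimal points by the Jahn–Graef–Younes list method [10] (see also [9]). In their experiments with random data, about 37 of 16384 facilities survive. All later steps involve only the survivors, so for large $p$ the reduction is the dominant cost. This raises the question of how many comparisons a list method needs on random data.

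Minimal points of a sample with independent coordinates can be found in linear expected time [4]. Bentley, Clarkson and Levine [3] gave an off-line algorithm with $dp+o(p)$ expected coordinate comparisons and showed that the leading term is optimal. They also proposed a much simpler on-line method: keep the current minimal points in a list, and move an entry to the front whenever it eliminates a new point. On the basis of experiments they made the following conjecture (see also [8]).

**Conjecture.** *For fixed $d$ and $p$ independent, identically distributed points in $\mathbb R^d$ with independent coordinates, the move-to-front method makes $p+o(p)$ comparisons of points in expectation.*

Golin [8] proved the case $d=2$, with an error term of order $p^{6/7}$ up to logarithmic factors. Devroye [7] obtained the bound $O(p\ln^{d-2}p)$ for arbitrary rearrangements of the list, and $p+o(p)$ for a list of minimal points that is never reordered. An overview of related algorithms is given in [6]. To the best of our knowledge, the conjecture has remained open for every $d\ge3$.

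The aim of this paper is to prove it. The difficulty is that an entry which dominates almost all points may be hidden behind several poor entries that take turns at the front. We overcome this by a deterministic pigeonhole argument on nested time intervals. It needs no information about the order of the list, and it also applies to dependent coordinates and to other ordering cones.

The paper is arranged as follows. Section 2 describes the method, and Section 3 contains the deterministic argument. In Section 4 we characterize the distributions for which the first comparison almost always succeeds, prove the conjecture (Theorem 9), and treat normal distributions with general cones. Section 5 improves the planar bound. In Section 6 we return to $(\mathcal P_A)$. Section 7 shows that the usual lists without reordering have larger error terms, and Section 8 concludes.

## 2. Preliminaries

Throughout, $d\ge2$ is fixed, $p\ge 2$, and $K\subseteq\mathbb R^d$ is a closed convex pointed cone. Constants in asymptotic estimates do not depend on the number of points.

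**Definition 1.** *We write $x\le y$, and say that $x$ dominates $y$, if $y-x\in K$. The set $\mathrm{MIN}(A,K)$ consists of the points of $A$ that are dominated by no other point of $A$. A term $a^n$ of a sequence $a^1,a^2,\dots$ is a record if there is no $j<n$ with $a^j\le a^n$.*

The following method is due to [3], where it is formulated for maximal points in the componentwise order.

**Algorithm 1 (Move-to-front method).**

Input: $a^1,\dots,a^p$ and $K$.

Start with an empty list. For $n=1,\dots,p$, perform *step $n$*:

1°. Compare $a^n$ with the entries, beginning at the front, until an entry $y\le a^n$ is found or the list is exhausted.

2°. If such a $y$ is found, move it to the front and discard $a^n$. We say that $y$ is *selected* in step $n$.

3°. Otherwise, delete the entries dominated by $a^n$ and append $a^n$.

Output: the list.

A *comparison* of two points decides whether either dominates the other, so 3° needs no further comparisons. A step is a *hit* if the front entry dominates the new point, and a *miss* otherwise. We denote by $C_p$, $M_p$ and $R_p$ the numbers of comparisons, misses and records in the first $p$ steps.

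**Lemma 2.** *After step $n$ the list consists of the points of $\mathrm{MIN}(\{a^1,\dots,a^n\},K)$, each occurring once. An entry is selected in step $n$ if and only if $a^n$ is not a record. Moreover,*
$$p-1\le C_p\le p+R_pM_p .$$

*Proof.* Every point of a finite set is dominated by a minimal point of that set. The first two assertions follow by induction on $n$. Every step except the first needs a comparison. A hit needs exactly one, and a miss needs at most $R_p$, because all entries are records. □

In all probabilistic statements, $a^1,a^2,\dots$ are independent copies of a random vector $X$. We put
$$f(x):=\mathbb P(X\le x),\qquad r_p:=\mathbb E R_p,\qquad L_p:=\lceil 2r_p\rceil\,\lceil 2\log_2p\rceil .$$
The next lemma collects standard estimates.

**Lemma 3.** *The following assertions hold:*

1°. $r_p\le\mathbb E\min\{p,1/f(X)\}$.

2°. $\mathbb P(R_p>L_p)\le p^{-2}$.

3°. $\mathbb E(R_pM)\le1+L_p\,\mathbb EM$ *for every random variable $M$ with $0\le M\le p$.*

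*Proof.* 1°. We have $r_p=\mathbb E\sum_{n=1}^p(1-f(X))^{n-1}$.

2°. Let $b:=\lceil2r_p\rceil$. Markov's inequality gives $\mathbb P(R_p\ge b)\le1/2$. The time of the $kb$-th record is a stopping time. If it is finite, the later points form an independent copy of the original sequence, and every later record is also a record of this copy. Hence $\mathbb P(R_p\ge(k+1)b)\le\frac12\mathbb P(R_p\ge kb)$. It follows that $\mathbb P(R_p\ge kb)\le2^{-k}$, and we take $k=\lceil2\log_2p\rceil$.

3°. This follows from 2° and $R_pM\le p^2$. □

Lemmas 2 and 3 give
$$p-1\le\mathbb EC_p\le p+1+L_p\,\mathbb EM_p. \tag{1}$$
Our main task is therefore to show that misses are rare.

## 3. The properties of move-to-front lists

The results of this section hold for every input sequence.

**Lemma 4.** *Let $s<u$, and suppose that none of $a^s,\dots,a^u$ is a record. Let $y$ be selected in step $s$ and $y'\ne y$ in step $u$. Then there is an index $v$ with $s<v\le u$ such that $y'\le a^v$ and $y\not\le a^v$.*

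*Proof.* No entry is inserted or deleted in steps $s,\dots,u$. Let $v>s$ be the first step in which $y'$ is selected. After step $s$ the entry $y$ precedes $y'$, and this can change only when $y'$ is selected. Thus in step $v$ the entry $y$ is inspected before $y'$ and is not selected. □

Suppose now that $K$ is polyhedral, say
$$K=\{x\in\mathbb R^d\mid \ell_i(x)\ge0,\ i=1,\dots,m\} \tag{2}$$
with linear functionals $\ell_i$, and put $h:=2^m+1$.

**Theorem 5.** *Let $K$ be given by (2). Suppose that the indices $1\le s_h<\dots<s_1<s_0=n$ satisfy*
$$a^{s_k}\le a^u\quad\text{for all } u \text{ with } s_{k-1}\le u\le n\qquad(k=1,\dots,h). \tag{3}$$
*Then step $n$ is a hit.*

Note that $a^{s_k}$ is not required to dominate the points arriving between steps $s_k$ and $s_{k-1}$. This is what will make (3) likely for random data.

*Proof.* By (3) with $k=h$, there is no record in steps $s_{h-1},\dots,n$. For $k=1,\dots,2^m$, let $y^k$ be the entry selected in step $s_k$, and define
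$$\mu_i^k:=\min\{\ell_i(a^u)\mid s_k\le u\le n\},\qquad J_k:=\{i\mid \ell_i(y^k)>\mu_i^k\}.$$
Since $y^k\le a^{s_k}$, condition (3) yields
$$\ell_i(y^k)\le\mu_i^j\qquad\text{for all } i \text{ and all } 1\le j<k. \tag{4}$$

*Case 1: Some $J_k$ is empty.* Then $y^k$ dominates all of $a^{s_k},\dots,a^n$. It stays at the front after step $s_k$, so step $n$ is a hit.

*Case 2: All $J_k$ are nonempty.* There are only $2^m-1$ nonempty subsets of $\{1,\dots,m\}$. Hence $J_j=J_k=:J$ for some $j<k$. By (4),
$$\ell_i(y^k)\le\mu_i^j<\ell_i(y^j)\qquad(i\in J).$$
In particular $y^j\neq y^k$. By Lemma 4 there is an index $v$ with $s_k<v\le s_j$ such that $y^j\le a^v$ and $y^k\not\le a^v$. However,
$$\ell_i(y^k)<\ell_i(y^j)\le\ell_i(a^v)\quad(i\in J),\qquad \ell_i(y^k)\le\mu_i^k\le\ell_i(a^v)\quad(i\notin J).$$
Thus $y^k\le a^v$, a contradiction. So Case 2 cannot occur. □

## 4. Analysis of the move-to-front method for random points

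We measure the supply of points that dominate almost everything by
$$g(x):=\mathbb P(x\le X),\qquad \varphi(\delta):=\mathbb P\big(g(X)\ge1-\delta\big)\quad(0<\delta<1).$$

**Lemma 6.** *Let $K$ be given by (2). Let $b_0=1$, let $b_1,\dots,b_h$ be positive integers with $b_0+\dots+b_h\le n$, and let $\delta_1,\dots,\delta_h\in(0,1)$. Then*
$$\mathbb P(\text{step } n\text{ is a miss})\le\sum_{k=1}^h\Big[(1-\varphi(\delta_k))^{b_k}+\delta_k(b_0+\dots+b_{k-1})\Big].$$

*Proof.* Let block $0$ be $\{n\}$, and let block $k$ consist of the $b_k$ indices immediately preceding block $k-1$. Put $s_0:=n$. For $k\ge1$, let $s_k$ be the largest index in block $k$ with $g(a^{s_k})\ge1-\delta_k$. The probability that no such index exists is $(1-\varphi(\delta_k))^{b_k}$.

Conditionally on the points of block $k$, each point of the blocks $0,\dots,k-1$ fails to be dominated by $a^{s_k}$ with probability at most $\delta_k$. If none of these exceptional events occurs, then (3) holds and Theorem 5 applies. □

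Our first consequence is that the method finds a good front entry whenever any on-line rule can do so.

**Theorem 7.** *Let $K$ be given by (2), and let $X$ have an arbitrary distribution. The following assertions are equivalent:*

1°. *$\varphi(\delta)>0$ for all $\delta\in(0,1)$.*

2°. *The probability that step $n$ of Algorithm 1 is a hit tends to $1$.*

3°. *There are indices $j_n<n$, depending measurably on $a^1,\dots,a^{n-1}$, such that $\limsup_n\mathbb P(a^{j_n}\le a^n)=1$.*

*Proof.* "1° ⟹ 2°": Let $\varepsilon\in(0,1)$. For $k=1,\dots,h$ in turn, put $\delta_k:=\varepsilon/(b_0+\dots+b_{k-1})$ and choose $b_k$ with $(1-\varphi(\delta_k))^{b_k}\le\varepsilon$. By Lemma 6, the probability of a miss is at most $2h\varepsilon$ for all large $n$.

"2° ⟹ 3°": Take the index of the front entry.

"3° ⟹ 1°": If $\varphi(\delta)=0$, then almost surely $g(a^j)<1-\delta$ for all $j$. Hence $\mathbb P(a^{j_n}\le a^n)=\mathbb E\,g(a^{j_n})\le1-\delta$. □

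**Theorem 8.** *Let $K$ be given by (2). Suppose that $\varphi(\delta)\ge c\,\delta^\gamma$ for all $\delta\in(0,1)$, where $c,\gamma>0$, and put $\alpha:=(\gamma+2)^{-h}$. Then step $n$ is a miss with probability $O(n^{-\alpha})$. Consequently,*
$$\mathbb EM_p=O(p^{1-\alpha}),\qquad \mathbb EC_p=p+O(r_p\,p^{1-\alpha}\ln p).$$

*Proof.* Let $n$ be large and $T:=n^\alpha$. Define $b_0:=1$ and
$$\delta_k:=T^{-(\gamma+2)^{k-1}}\quad(1\le k\le h+1),\qquad b_k:=\lceil T\delta_k^{-\gamma}\rceil\quad(1\le k\le h).$$
The $b_k$ are nondecreasing. We have $\delta_1b_0=1/T$, and $\delta_{k+1}b_k\le2T\delta_k^2\le2/T$ for $k\ge1$. Therefore
$$\delta_k(b_0+\dots+b_{k-1})\le 2k/T\qquad(1\le k\le h+1).$$
Since $\delta_{h+1}=1/n$, the case $k=h+1$ shows that $b_0+\dots+b_h\le n$. Furthermore, $(1-\varphi(\delta_k))^{b_k}\le \exp(-cT)$. Lemma 6 now bounds the probability of a miss by $O(1/T)$. Summation over $n$ and (1) complete the proof. □

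We can now prove the conjecture. The distributions of the coordinates may have atoms.

**Theorem 9.** *Let $K=\mathbb R^d_+$, let $X$ have independent coordinates, and put $\alpha:=(d+2)^{-(2^d+1)}$. Then $r_p\le(1+\ln p)^d$, $\mathbb EM_p=O(p^{1-\alpha})$, and*
$$\mathbb EC_p=p+O\big(p^{1-\alpha}\ln^{d+1}p\big).$$
*The constants depend only on $d$. Moreover, $C_p/p\to1$ almost surely.*

*Proof.* Let $F_i$ be the distribution function of $X_i$. For $\delta\in(0,1)$ put $z_i:=\inf\{t\mid F_i(t)\ge\delta/d\}$. Then
$$\mathbb P(X_i<z_i)\le\delta/d\le\mathbb P(X_i\le z_i).$$
Every $x\le z$ satisfies $g(x)\ge1-\delta$. Hence $\varphi(\delta)\ge\mathbb P(X\le z)\ge(\delta/d)^d$, and Theorem 8 applies with $m=\gamma=d$.

Next, $f(X)=\prod_iF_i(X_i)$, and $\mathbb P(F_i(X_i)\le t)\le t$ for $t\in[0,1]$. Lemma 3 gives
$$r_p\le\prod_{i=1}^d\mathbb E\min\{p,1/F_i(X_i)\}\le\Big(\int_0^1\min\{p,1/t\}\,dt\Big)^d=(1+\ln p)^d.$$
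This proves the estimates.

Finally, $D_p:=C_p-(p-1)$ is nonnegative and nondecreasing in $p$, and $\sum_k2^{-k}\,\mathbb ED_{2^k}<\infty$. Thus $2^{-k}D_{2^k}\to0$ almost surely, and monotonicity gives $D_p/p\to0$. □

A comparison of points takes at most $d$ comparisons of coordinates. Algorithm 1 therefore attains the optimal leading term $dp$ from [3].

For normal distributions, compactness can replace the finiteness of the system (2). This covers, for instance, the Lorentz cone and the cone of positive semidefinite matrices.

**Theorem 10.** *Let $K$ be any closed convex pointed cone with nonempty interior, and let $X$ have a nondegenerate normal distribution. Then $\mathbb EC_p=p+O(p^{1-\beta})$ for some $\beta>0$ depending on $K$ and the distribution.*

*Proof.* After an affine change of coordinates, $X$ is standard normal. Let $|\cdot|$ be the Euclidean norm and $B(t):=\{x\mid |x|\le t\}$. Choose $w$ with $w+B(1)\subseteq K$, and put
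$$\gamma:=\tfrac12(3|w|+1)^2,\qquad\theta:=2\sqrt{\gamma+2},\qquad G(t):=-3tw+B(t).$$
Since $3tw+B(3t)\subseteq K$, every point of $G(t)$ dominates all of $B(2t)$. There is a constant $c>0$ such that, for $t\ge1$,
$$\mathbb P(X\in G(t))\ge c\,e^{-\gamma t^2},\qquad\mathbb P(|X|>t)\le2^{d/2}e^{-t^2/4}. \tag{5}$$
The first estimate follows by bounding the density on $G(t)$, and the second from $\mathbb E\,e^{|X|^2/4}=2^{d/2}$.

Partition the unit vectors of the dual cone of $K$ into finitely many sets $\Sigma_1,\dots,\Sigma_m$ of diameter at most $1/\theta$. Put $h:=2^m+1$ and $t_k:=\theta^kt_0$, where $t_0\ge1$ will be chosen below.

*A sufficient condition for a hit.* Suppose that $s_h<\dots<s_0=n$ satisfy
$$a^{s_k}\in G(t_{k-1}),\qquad a^u\in B(t_{k-1})\ \text{ for } s_{k-1}\le u\le n\qquad(k=1,\dots,h). \tag{6}$$
Then there is no record in steps $s_{h-1},\dots,n$. For $1\le k\le2^m$, let $y^k$ be selected in step $s_k$. This entry dominates $B(2t_{k-1})$, so
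$$\langle\ell,y^k\rangle\le-2t_{k-1}\qquad\text{for all }\ell\in\Sigma_1\cup\dots\cup\Sigma_m. \tag{7}$$
Let $J_k$ be the set of indices $i$ for which some $\ell\in\Sigma_i$ satisfies $\langle\ell,y^k\rangle>-t_k$. If some $J_k$ is empty, then $y^k$ dominates $B(t_k)$, and step $n$ is a hit.

Otherwise $J_j=J_k\ne\emptyset$ for some $j<k$, and $y^j\ne y^k$ by (7). Lemma 4 provides a point $a^v\in B(t_k)$ with $y^j\le a^v$ and $y^k\not\le a^v$. Choose $i$ and $\ell\in\Sigma_i$ with $\langle\ell,a^v\rangle<\langle\ell,y^k\rangle$. Then $i\in J_k=J_j$, so some $\ell'\in\Sigma_i$ satisfies $\langle\ell',y^j\rangle>-t_j$. It follows that
$$\langle\ell,a^v\rangle\ge\langle\ell',a^v\rangle-t_k/\theta>-t_j-t_{k-1}\ge-2t_{k-1}\ge\langle\ell,y^k\rangle,$$
a contradiction. Hence (6) implies a hit.

*The probability of (6).* For large $n$, define $t_0$ by $(\gamma+1)t_{h-1}^2=\frac12\ln n$. Form blocks as in Lemma 6, with $b_0=1$ and $b_k:=\lceil\exp((\gamma+1)t_{k-1}^2)\rceil$. Their total length is $O(\sqrt n)$. By (5):

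- Block $k\ge1$ contains no point of $G(t_{k-1})$ with probability at most $\exp(-c\,e^{t_0^2})$.
- We have $a^n\notin B(t_0)$ with probability $O(e^{-t_0^2/4})$.
- For $1\le k<h$, some point of the blocks $0,\dots,k$ lies outside $B(t_k)$ with probability at most $(k+1)b_k2^{d/2}e^{-(\gamma+2)t_{k-1}^2}=O(e^{-t_0^2})$.

Since $t_0^2$ is a fixed positive multiple of $\ln n$, step $n$ is a miss with probability $O(n^{-\alpha})$ for some $\alpha\in(0,1)$.

*The number of records.* Let $\psi$ be the density of $X$, and define $t\geq 1$ by $2^{d/2}e^{-t^2/4}=1/p$. For $|x|\le t$, the density on $x+B(1/t)$ is at least $e^{-3/2}\psi(x)$. Thus
$$f(x)\ge e^{-3/2}\operatorname{vol}(K\cap B(1))\,t^{-d}\psi(x).$$
Lemma 3 gives $r_p\le1+\int_{B(t)}\psi/f=O(t^{2d})=O(\ln^dp)$. By (1), the assertion holds for every $\beta\in(0,\alpha)$. □

**Remark 1.** Apart from the moves in 2°, Sections 3 and 4 use only three facts about the list: its entries are distinct records, it gains or loses entries only when a record arrives, and an entry is selected in every other step. The results therefore remain true if records are inserted at arbitrary positions, or if the deletions in 3° are omitted. The latter variant is the forward pass of the Jahn–Graef–Younes method, supplemented by the move-to-front rule.

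## 5. A sharper bound in the plane

For $d=2$ the exponent in Theorem 9 is weaker than Golin's. Both can be improved by combining Lemma 4 with the fact that minimal points of a uniform sample have a small product of coordinates.

**Theorem 11.** *Let $K=\mathbb R^2_+$, and let $X$ have independent coordinates with continuous distribution functions. Then*
$$\mathbb EM_p=O(p^{3/4}\ln^{10}p),\qquad\mathbb EC_p=p+O(p^{3/4}\ln^{13}p).$$

*Proof.* Applying the distribution functions to the coordinates, we may assume that $X$ is uniform on $[0,1]^2$. We count the misses in steps $N<n\le2N$, where $N$ is a large power of two. Put
$$\lambda:=12\ln N,\qquad\tau:=\lambda/N,\qquad L:=L_{2N}=O(\ln^3N).$$
Let $S$ be the set of integer powers of two in $[N^{-1/4}/2,1]$, and put $W_\sigma:=\lceil\lambda\sigma^{-2}\rceil$ for $\sigma\in S$. Then $W_\sigma<N/2$ and $\sqrt\tau\le N^{-1/4}$.

With probability $1-O(N^{-2})$, the following statements hold:

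(a) $R_{2N}\le L$.

(b) Every entry $y$ present after a step $u\in[N/2,2N]$ satisfies $y_1y_2\le\tau$.

(c) For all $\sigma\in S$ and $N<n\le2N$, one of the $W_\sigma$ points preceding $a^n$ lies in $[0,\sigma]^2$.

Statement (a) follows from Lemma 3. An entry as in (b) is dominated by no other point among $a^1,\dots,a^{N/2}$, so (b) fails with probability at most $2N(1-\tau)^{N/2-1}$. Statement (c) fails with probability at most $N e^{-\lambda}\operatorname{card}S$.

Call step $n$ *marked* if $\min\{a^n_1,a^n_2\}\le N^{-1/4}$, or if there are $\sigma\in S$ and $u,v\in[n-W_\sigma,n-1]$ such that
$$\min\{a_1^n,a_2^n\}<2\sigma,\qquad a_1^ua_2^v\le\tau. \tag{8}$$
The product of two independent uniform variables is at most $\tau$ with probability $\tau(1-\ln\tau)$. Hence step $n$ is marked with probability at most
$$2N^{-1/4}+\sum_{\sigma\in S}4\sigma W_\sigma^2\,\tau(1-\ln\tau)=O(N^{-1/4}\ln^4N). \tag{9}$$

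*Claim. Under (a)–(c), any $Q:=L(L+2)$ consecutive misses in $(N,2N]$ include a marked step.*

Suppose that $n_1<\dots<n_Q$ are consecutive misses, none of them marked. By (b), every record in $(N,2N]$ gives a marked miss. So the set of entries is constant during steps $n_1,\dots,n_Q$, and by (a) it has at most $L$ elements. Let $x^i$ be the front entry at the beginning of step $n_i$. Then $x^{i+1}$ is selected in step $n_i$.

Both coordinates of $a^{n_i}$ exceed $N^{-1/4}$, while the smaller coordinate of $x^i$ is at most $\sqrt\tau$. Since $x^i\not\le a^{n_i}$, exactly one coordinate of $x^i$ exceeds $N^{-1/4}$, and in that coordinate $a^{n_i}$ is smaller than $x^i$. We call the index of this coordinate the *side* of $x^i$. If $x^i$ and $x^{i+1}$ have the same side, then $\|x^{i+1}\|_\infty<\|x^i\|_\infty$.

Split $x^1,\dots,x^Q$ into maximal runs with the same side. Each run has at most $L$ terms, so there are at least $L+2$ runs. The norms of the last terms of runs $2,\dots,L+2$ take at most $L$ values and cannot be strictly increasing. Hence two successive runs have last terms $x^j$ and $x^k$, with $2\le j<k$, such that $\|x^k\|_\infty\le\|x^j\|_\infty$. These two entries have different sides.

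Choose $\sigma\in S$ with $\sigma<\|x^k\|_\infty\le2\sigma$, and put $n:=n_k$. The first inequality in (8) holds, and
$$\|x^i\|_\infty>\sigma\qquad(j\le i\le k). \tag{10}$$
By (c) there is an index $s\in[n-W_\sigma,n-1]$ with $a^s\in[0,\sigma]^2$.

*Case 1: Some $a^u$ with $s\le u<n$ is a record.* By (b), the second inequality in (8) holds with $v=u$.

*Case 2: There is no such record.* The entry $y$ selected in step $s$ lies in $[0,\sigma]^2$. After each of the steps $n_{j-1},\dots,n-1$, the front entry is one of $x^j,\dots,x^k$. Hence (10) gives $s<n_{j-1}$, and both $x^j$ and $x^k$ are selected strictly between steps $s$ and $n$.

One of these two entries, say $x$, satisfies $x_1>\sigma\ge y_1$. Lemma 4 gives $v\in(s,n)$ with $x\le a^v$ and $y\not\le a^v$, which forces $a_2^v<y_2$. In the same way, the other entry gives $u\in(s,n)$ with $a_1^u<y_1$. By (b), $a_1^ua_2^v\le y_1y_2\le\tau$.

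In both cases step $n$ is marked. This contradiction proves the claim.

Under (a)–(c), the number of misses in $(N,2N]$ is thus at most $Q(1+Z)$, where $Z$ is the number of marked steps. By (9), the expected number of these misses is $O(N^{3/4}\ln^{10}N)$. Summing over $N$ and applying (1) completes the proof. □

## 6. Reducing the number of objectives

We return to $(\mathcal P_A)$ with a polyhedral norm. For $x,x'\in\mathbb R^d$ put $\Delta(a):=\|x'-a\|-\|x-a\|$. The point $x$ is *efficient* if there is no $x'$ with $\max_A\Delta\le0$ and $\min_A\Delta<0$. It is *weakly efficient* if there is no $x'$ with $\max_A\Delta<0$.

Let $K_1,\dots,K_q$ be the cones spanned by the facets of the unit ball. The *reduced set* is
$$\tilde A:=\bigcup_{j=1}^q\mathrm{MIN}(A,K_j).$$
For the Manhattan norm, the cones are the $2^d$ orthants. For the Manhattan plane, the next lemma is due to [1, Section 4].

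**Lemma 12.** *The problems $(\mathcal P_A)$ and $(\mathcal P_{\tilde A})$ have the same efficient solutions and the same weakly efficient solutions.*

*Proof.* Fix $x,x'\in\mathbb R^d$ and $a\in A$. Choose $j$ with $x-a\in K_j$, and then $b\in\mathrm{MIN}(A,K_j)$ with $a-b\in K_j$. The norm is linear on $K_j$, so $\|x-b\|=\|x-a\|+\|a-b\|$. Together with $\|x'-b\|\le\|x'-a\|+\|a-b\|$, this gives $\Delta(b)\le\Delta(a)$. Hence $\min_A\Delta=\min_{\tilde A}\Delta$. Exchanging $x$ and $x'$ gives $\max_A\Delta=\max_{\tilde A}\Delta$. □

For every fixed polyhedral norm and every nondegenerate normal distribution of the facilities, Theorem 10 shows that $q$ lists compute $\tilde A$ with $qp+O(p^{1-\beta})$ expected comparisons, for some $\beta>0$.

For the Manhattan norm, the $2^d$ front entries can be tested together by means of a box. A box test also occurs in the off-line convex hull algorithm of [3]. Here the lists supply the box, so neither $p$ nor the distribution has to be known.

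**Algorithm 2 (On-line reduction for the Manhattan norm).**

Input: the facilities $a^1,\dots,a^p$, one at a time.

Create one list for each orthant $K_j$, containing only $a^1$, and put $P:=\{a^1\}$. For $n=2,\dots,p$:

1°. Test whether $a^n\in P$. If so, discard $a^n$.

2°. Otherwise, perform step $n$ of Algorithm 1 in every list. Then compute the box $P:=\bigcap_j(y^j+K_j)$, where $y^j$ is the front entry of list $j$.

Output: the union of the lists.

By an *on-line comparison algorithm* we mean an algorithm that is correct on all inputs, accesses the data only by comparing the same coordinate of two facilities, and identifies the reduced set of $a^1,\dots,a^n$ before reading $a^{n+1}$.

**Theorem 13.** *Consider the Manhattan norm, and let $X$ have independent coordinates with continuous distribution functions.*

1°. *Algorithm 2 computes $\tilde A$ with at most $2dp+O(p^{1-\beta})$ expected coordinate comparisons, for some $\beta=\beta(d)>0$. For $d=2$ the bound is $4p+O(p^{3/4}\ln^{13}p)$.*

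2°. *Every on-line comparison algorithm needs at least $2dp-O(\ln^dp)$ expected coordinate comparisons.*

*Proof.* 1°. We have $a^n\in P$ if and only if step $n$ is a hit in every list. In that case Algorithm 1 would change none of the lists, so the output is $\tilde A$. The box test takes at most $2d$ coordinate comparisons.

Let $R_p^j$ and $M_p^j$ count the records and misses for $K_j$. All executions of 2° together take $O\big(\sum_{i,j}R_p^iM_p^j\big)$ coordinate comparisons. Reflections of coordinates preserve independence, so Theorems 9 and 11 apply to every orthant. Assertion 3° of Lemma 3 now gives both bounds.

2°. Almost surely there are no ties. Suppose that $a^n$ is not in the reduced set of $a^1,\dots,a^n$, and fix a coordinate $i$. While processing $a^n$, the algorithm must find $a_i^n$ larger than the $i$-th coordinate of another facility. Otherwise we could lower $a^n_i$ below all other values without changing any outcome, and $a^n$ would become minimal with respect to $\mathbb R^d_+$. Likewise, the algorithm must find $a_i^n$ smaller than another value.

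Processing $a^n$ therefore takes at least $2d$ comparisons, unless $a^n$ is a record for some orthant. The expected number of these exceptions is at most $2^d(1+\ln p)^d$. □

## 7. Comparison with lists that are not reordered

We finally consider Algorithm 1 without the moves in 2°, so that entries are scanned in their order of arrival. If the deletions are also omitted, this is the forward pass of the Jahn–Graef–Younes method. With deletions, it is the list for which Devroye [7] proved the bound $p+o(p)$.

**Theorem 14.** *Let $K=\mathbb R^d_+$, let $X$ be uniform on $[0,1]^d$, and suppose that entries are never moved.*

1°. *Without deletions, $\mathbb EC_p/p\to\kappa_d$, where $2^d\le\kappa_d\le4^d$ and $\kappa_2=2+\pi^2/3$.*

2°. *With deletions, $\mathbb EC_p-p=\Omega(p/\ln p)$.*

*Proof.* 1°. For $k<n$, the point $a^k$ is inspected in step $n$ exactly when none of $a^1,\dots,a^{k-1}$ dominates $a^k$ or $a^n$. Let $V:=\operatorname{vol}([0,a^1]\cup[0,a^2])$. The expected cost of step $n$ is $\sum_{k<n}\mathbb E(1-V)^{k-1}$, which increases to $\kappa_d:=\mathbb E(1/V)$.

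Put $Y_i:=\max\{a^1_i,a^2_i\}$, so that $\mathbb E(1/Y_i)=2$. The bounds on $\kappa_d$ follow from
$$\prod_i\sqrt{a_i^1a_i^2}\le V\le\prod_iY_i.$$
For $d=2$, the quotient $V/(Y_1Y_2)$ is independent of $(Y_1,Y_2)$. With probability $1/2$ it equals $1$. Otherwise it has the form $u+v-uv$ with independent uniform $u,v$. Since $\int_0^1\int_0^1(u+v-uv)^{-1}du\,dv=\pi^2/6$, we obtain $\kappa_2=2+\pi^2/3$.

2°. The expected number of minimal points among $n$ uniform points in a $k$-dimensional box is $\Theta(\ln^{k-1}n)$, see [2]. Let $\Lambda$ be the length of the list after step $n$. Let $H$ be the event that $a^1$ is minimal among $a^1,\dots,a^n$ and $a_1^1\ge1/2$.

Given the unordered sample, the front entry is uniformly distributed over the minimal points. The probability that its first coordinate is at least $1/2$ is therefore
$$n\,\mathbb E(\mathbf 1_H/\Lambda)\ge\frac{n\,\mathbb P(H)}{\mathbb E(\Lambda\mid H)},$$
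by Jensen's inequality. A point that is minimal in its last $d-1$ coordinates is minimal, so $n\,\mathbb P(H)=\Omega(\ln^{d-2}n)$. Given $a^1$ and $H$, the other points are independent and uniform on $[0,1]^d\setminus[0,a^1]$. This set is a union of $d$ boxes with disjoint interiors, so $\mathbb E(\Lambda\mid H)=O(\ln^{d-1}n)$.

Hence step $n+1$ is a miss with probability $\Omega(1/\ln n)$. A miss costs at least two comparisons unless $\Lambda=1$, which has probability $n^{1-d}$. Summing over $n$ proves the assertion. □

## 8. Concluding remarks

We have proved the Bentley–Clarkson–Levine conjecture in every fixed dimension. For uniform points in a cube, the expected number of comparisons exceeds $p$ by:

- $\Theta(p)$ for the forward pass of the Jahn–Graef–Younes method, scanned in order of arrival;
- $o(p)$, but at least of order $p/\ln p$, if dominated entries are deleted;
- $O(p^{1-\beta})$ for some $\beta=\beta(d)>0$ if selected entries are moved to the front.

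We have not determined the best exponent, and the one in Theorem 9 is very small. For a lower bound, note that with probability at least $1/2$ none of the first $n$ uniform points lies in $[0,(2n)^{-1/d}]^d$. Hence $\mathbb EM_p=\Omega(p^{1-1/d})$. Closing the gap remains open even in the plane, where the exponent of $\mathbb EM_p$ lies between $1/2$ and $3/4$. It would also be interesting to know whether Theorem 7 holds for all closed convex pointed cones.
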